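\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\Vp}{V_{\mathrm{pert}}}
\newcommand{\Ve}{V_{\mathrm{ens}}}
\newcommand{\Vb}{V_{\mathrm{Bayes}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Square--Cube Law for Epistemic Uncertainty: Weight Perturbation, Ensembles and Bayesian Inference in Infinitely Wide ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Square--Cube Law for Epistemic Uncertainty}
\institute{}
\maketitle

\begin{abstract}
Out-of-distribution detectors often treat three quantities as interchangeable: the variance $\Ve$ of a deep ensemble, the Bayesian posterior variance $\Vb$, and the fluctuation $\Vp$ left by adding Gaussian noise to the weights and training again.
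We determine how they are related for fully connected ReLU networks with biases, of any fixed depth, in the infinite-width lazy limit and with unit-norm inputs.
When training interpolates the labels and the prior is the initialization law, we prove that at every test point
\[
c\,\Vp^3\;\le\;\Vb\;\le\;\Ve\;\le\;C\,\Vp^2 .
\]
The constants do not depend on the training set, its size or the input dimension.
In particular $\Ve\le C\,\Vb^{2/3}$.
The description is complete: up to constants, every triple allowed by these inequalities occurs on a dataset of three points.
The cubic bound persists under Gaussian label noise.
For twice continuously differentiable convex losses such as cross-entropy, with a penalty towards the initialization, the same two exponents relate the ensemble variance to the linearized Laplace covariance.
The proof of the cubic bound rests on a dimension-free inequality for squares of kernel expansions, obtained by counting unrooted binary trees.
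\end{abstract}

\section{Introduction}
\label{sec:intro}

A neural network in deployment should recognize inputs on which its training data say little.
This task is known as \textbf{out-of-distribution (OOD)} detection, and many detectors approach it by estimating epistemic uncertainty.
A standard reference for that uncertainty is the variance of a deep ensemble~\cite{lak} at a test point $z$,
\begin{equation}
\label{eq:ens}
\Ve(z)=\Var_{\theta_0}\big[f(z;\theta_T)\big],
\end{equation}
where $\theta_T$ is trained from a random initialization $\theta_0$.
The ensemble is itself commonly regarded as a substitute for the Bayesian posterior, whose variance we call $\Vb(z)$.

Ensembles are expensive, so post-hoc methods make a second substitution.
Zhang, Wu, Wada and Kanamori~\cite{tulip} base their detector, TULiP, on a \emph{perturb-then-train} process.
One network is perturbed, trained to convergence, and compared with its unperturbed copy.
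They bound this fluctuation from above under linearized training.
That it reflects Eq.~\ref{eq:ens} is a modeling step, which they support informally and on a toy dataset.
We write $\Vp(z)$ for its normalized mean square when the perturbation is isotropic Gaussian weight noise, the noise used in their algorithm.

Are these substitutions valid?
At infinite width, He, Lakshminarayanan and Teh~\cite{he} proved the ordering
\begin{equation}
\label{eq:he}
\Vb(z)\le \Ve(z)\le \Vp(z).
\end{equation}
This does not limit the gaps.
It allows a dataset on which the posterior is nearly certain about $z$ while the ensemble disagrees strongly, or on which the ensemble agrees while weight perturbation raises an alarm.
Classical error bounds for kernel interpolation do not exclude this either, since they assume well-spread points in a fixed dimension.

We settle the question for infinitely wide, lazily trained, fully connected ReLU networks with biases and unit-norm inputs.
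All constants below depend only on the depth and the initialization variances.
We make three contributions.
\begin{enumerate}[(i)]
\item For interpolating networks we prove the \emph{square--cube law}
$c\Vp^3\le\Vb\le\Ve\le C\Vp^2$, on every dataset and in every dimension.
So if one of the three variances is small, all are.
Weight perturbation nevertheless always has the wrong scale when it is small: the ensemble \emph{standard deviation} is at most a constant times the perturbation \emph{variance}.
\item We prove versions without interpolation.
The cubic bound holds with Gaussian label noise, and for the ensemble at every stopping time under squared loss.
For $C^2$ convex losses with a penalty towards the initialization, both exponents hold between the ensemble and the linearized Laplace approximation.
\item We show that the law in (i) is the only relation among the three variances, up to constants.
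\end{enumerate}

Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:theory} states the main theorem.
Sec.~\ref{sec:beyond} goes beyond interpolation, and Sec.~\ref{sec:sharp} treats sharpness.
Complete proofs are in Appendix~\ref{app}.

\section{Related Works}
\label{sec:related}

\subsubsection{Uncertainty in Wide Networks}
A wide network at initialization is a Gaussian process~\cite{lee18}, and its lazy training is governed by the neural tangent kernel (NTK)~\cite{jacot}.
Lee et al.~\cite{lee19} computed the law of the trained ensemble and observed that in general it is not a posterior.
Eq.~\ref{eq:he} and its noisy version are Proposition~2 of~\cite{he}, the closest earlier result.
Later work decomposes the ensemble variance~\cite{kob}, samples from the NTK posterior by training linearized networks~\cite{wilson}, and matches random network distillation with ensembles and posteriors~\cite{zanger}.
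We know of no earlier converse to Eq.~\ref{eq:he} that is uniform over datasets.

\subsubsection{Kernel Interpolation}
The ensemble variance is the error of interpolating a Gaussian process with a kernel that is too rough.
Such misspecification is studied in~\cite{stein,wang}, and improved convergence orders for smooth targets in~\cite{schaback}.
That theory mainly concerns designs that fill a domain of fixed dimension.
Our bounds hold at each single point of an arbitrary design.
For mutually separated points, dimension-free bounds on the smallest eigenvalue of ReLU kernel matrices appear in~\cite{brs} and the work cited there.
They have the same form as the lower bound of Corollary~\ref{cor:dist}, which needs no separation within the training set.

\subsubsection{Tools}
The singularities of deep ReLU kernels were analyzed in~\cite{bietti,chenxu}, and Lemma~\ref{lem:kernel} follows the method of~\cite{chenxu}.
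Testing an equation against a power of the distance, as in Lemma~\ref{lem:weighted}, is an idea we take from the gradient bound of Mayboroda and Maz'ya for biharmonic functions in arbitrary domains~\cite{mm}.
That rooted and unrooted trees have counting exponents $3/2$ and $5/2$ is classical~\cite{otter,fs}.
Its use in Lemma~\ref{lem:tree} is, to our knowledge, new.

\section{Theoretical Framework}
\label{sec:theory}

\subsection{Preliminaries: Wide ReLU Networks}

Consider a fully connected ReLU network with $L\ge1$ hidden layers in the NTK parameterization, with weight and bias variances $\sigma_w^2$ and $\sigma_b^2$.
The output is scalar except in Sec.~\ref{sec:convex}.
For unit inputs, the limiting kernels are functions of $t=x\cdot y$.
They are given by $K_0(t)=\Theta_0(t)=\sigma_w^2t+\sigma_b^2$ and
\begin{equation}
\label{eq:rec}
K_{l+1}=\tfrac{\sigma_w^2}{2}K_l(1)\,\kappa_1(\rho_l)+\sigma_b^2,
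\qquad
\Theta_{l+1}=K_{l+1}+\tfrac{\sigma_w^2}{2}\,\kappa_0(\rho_l)\,\Theta_l,
\end{equation}
where $\rho_l=K_l/K_l(1)$, $\kappa_0(\rho)=1-\frac1\pi\arccos\rho$ and $\kappa_1(\rho)=\rho\kappa_0(\rho)+\frac1\pi\sqrt{1-\rho^2}$.
Put $K=K_L$ and $\Theta=\Theta_L$.

In the infinite-width limit~\cite{jacot,lee19}, the initial function is $f_0\sim\GP(0,K)$, and $\Theta(x\cdot y)=\nabla_\theta f(x)\cdot\nabla_\theta f(y)$.
Training on $X=\{x_1,\dots,x_N\}$ with per-example losses $\ell_i$ and learning rate $\eta$ follows
\begin{equation}
\label{eq:flow}
\partial_\tau f_\tau(z)=-\frac{\eta}{N}\sum_{i}\Theta(z\cdot x_i)\,\ell_i'(f_\tau(x_i)),\qquad 0\le\tau\le T.
\end{equation}
We consider losses for which this flow has a unique solution, and allow $T=\infty$ when it converges.

\subsubsection{Notations}
For a kernel $k$ and a finitely supported signed measure $\mu$, let $\|\mu\|_k^2=\iint k(x\cdot y)\,d\mu(x)\,d\mu(y)$.
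This is the variance of $\int g\,d\mu$ for $g\sim\GP(0,k)$.
For $w\in\R^N$ put $\mu_w=\delta_z-\sum_iw_i\delta_{x_i}$.
The posterior variance for the kernel $k$ is
\begin{equation}
\label{eq:Vk}
V_k(z)=\min_w\|\mu_w\|_k^2=k(1)-k_{zX}k_{XX}^{-1}k_{Xz},
\end{equation}
and $\mu^k$ denotes the minimizing measure.
The letters $c,C$ denote positive constants that depend only on $L,\sigma_w,\sigma_b$ and may change between occurrences.
We write $A\asymp B$ for $cB\le A\le CB$.

\subsection{Modeling Uncertainty in Three Ways}

We use the following assumptions.
\begin{enumerate}[label=A\arabic*.,leftmargin=*]
\item \textbf{(Architecture)} The network is the infinite-width model above, with $L\ge1$ and $\sigma_w,\sigma_b>0$.
\item \textbf{(Inputs)} The $N\ge1$ training inputs are distinct. They and the test point $z$ lie on the unit sphere of $\R^d$, $d\ge2$.
\item \textbf{(Interpolation)} Every run ends with $f_T(x_i)=y_i$ for all $i$, where the labels $y_i$ are fixed.
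\end{enumerate}
A3 holds for the squared loss at $T=\infty$, because $\Theta_{XX}$ is positive definite.
It corresponds to the convergence assumption of~\cite{tulip} with zero tolerance.

Training changes $f$ only by combinations of the functions $z\mapsto\Theta(z\cdot x_i)$.
Hence A3 gives
$f_T(z)=\Theta_{zX}\Theta_{XX}^{-1}y+\int f_0\,d\mu^\Theta$.
If a function $\Delta f$ is added at any earlier time, the perturbed run $\hat f$ likewise satisfies
\begin{equation}
\label{eq:pert}
\hat f_T(z)-f_T(z)=\int\Delta f\,d\mu^\Theta .
\end{equation}
Weight noise $\mathcal N(0,\epsilon^2I)$ in the linearized network produces $\Delta f\sim\GP(0,\epsilon^2\Theta)$.
The three variances are therefore
\begin{align*}
\Vp(z)&:=\epsilon^{-2}\,\E\,|\hat f_T(z)-f_T(z)|^2=\|\mu^\Theta\|_\Theta^2=V_\Theta(z),\\
\Ve(z)&:=\Var[f_T(z)]=\|\mu^\Theta\|_K^2,\\
\Vb(z)&:=\Var[f_0(z)\mid f_0(X)=y]=\|\mu^K\|_K^2=V_K(z).
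\end{align*}
The Bayesian prior is thus the law of the initialization.

\subsection{Bounding Each Variance by the Others}

\begin{theorem}[Square--cube law]
\label{thm:main}
Under A1--A3,
\begin{equation}
\label{eq:main}
c\,\Vp(z)^3\;\le\;\Vb(z)\;\le\;\Ve(z)\;\le\;C\,\Vp(z)^2,
\end{equation}
with constants independent of $d$, $N$, $X$, the labels and $z$.
In particular, $\Ve(z)\le C\,\Vb(z)^{2/3}$.
\end{theorem}

\begin{proof}
The middle inequality holds because $\mu^K$ minimizes $\|\mu_w\|_K$.
The first is proved in Sec.~\ref{app:cube} and the last in Sec.~\ref{app:square}. \qed
\end{proof}

The first inequality is the harder one.
A lower bound on $V_K(z)$ requires a function in the reproducing kernel Hilbert space $\mathcal H_K$ that is large at $z$ and vanishes exactly on $X$.
We are given such a function $u$ only in the rougher space $\mathcal H_\Theta$, and smoothing it would destroy its zeros.
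We use $u^2$ instead.
The Taylor coefficients of $\Theta$ decay like normalized counts of rooted binary trees, and those of $K$ like counts of unrooted ones.
Joining two rooted trees gives an unrooted tree with a marked edge, so the norm of $u^2$ is bounded by a sum over trees with two marked edges.
This sum has a closed form, in which every contribution of the training set is multiplied by a value $u(x_i)=0$.

Theorem~\ref{thm:main} also compares prediction errors.
Suppose the labels come from an independent teacher $f^*\sim\GP(0,K)$.
The trained network then has mean squared error $2\Ve(z)$, and the best possible predictor has $\Vb(z)$.
So wherever \emph{any} method reaches error $\varepsilon$, lazy training reaches $C\varepsilon^{2/3}$ from the same data.

For a deterministic $\Delta f\in\mathcal H_K$, Eqs.~\ref{eq:pert} and~\ref{eq:main} give
\[
|\hat f_T(z)-f_T(z)|\le C\,\|\Delta f\|_{\mathcal H_K}\,\min_{x\in X}\|\nabla_\theta f(z)-\nabla_\theta f(x)\|^2 .
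\]
The bound of~\cite{tulip} is linear in this gradient distance, and has an additive term and a factor exponential in the training time.
It applies more generally, however, and needs only a bounded $\Delta f$.

\subsubsection{Distance to the Training Set}
The next statement gives a precise form to the belief that ensembles disagree away from the data.

\begin{corollary}
\label{cor:dist}
Under A1--A2, for every loss and stopping time in Eq.~\ref{eq:flow},
\[
\Var[f_T(z)]\;\ge\;c\,V_\Theta(z)^3\;\ge\;\frac{c\,\dist(z,X)^3}{\min\{d,\log(N+1)\}^{3/2}} .
\]
If A3 also holds, then $\Var[f_T(z)]\le C\dist(z,X)^2$.
\end{corollary}

\begin{proof}
See Sec.~\ref{app:dist}. \qed
\end{proof}

\section{Beyond Interpolation}
\label{sec:beyond}

This section drops A3.

\subsection{Noisy Labels}

For a noise variance $\lambda>0$, the posterior variance is
\[
V_k^\lambda(z)=k(1)-k_{zX}(k_{XX}+\lambda I)^{-1}k_{Xz}.
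\]
The corresponding ensemble is the randomized-prior ensemble considered in~\cite{he}.
Each member minimizes
$\sum_i(f(x_i)-y_i-\varepsilon_i)^2+\lambda\|\theta-\theta_0\|^2$
with its own initialization and its own independent $\varepsilon_i\sim\mathcal N(0,\lambda)$.
Let $\Ve^\lambda(z)$ be its variance.

\begin{theorem}
\label{thm:noise}
Under A1--A2, for every $\lambda>0$,
\[
c\,V_\Theta^\lambda(z)^3\le V_K^\lambda(z)\le\Ve^\lambda(z)\le V_\Theta^\lambda(z).
\]
\end{theorem}

\begin{proof}
The last two inequalities are due to~\cite{he}.
For the first, we write the noisy variance as an average of noiseless variances over a random subset of $X$.
See Sec.~\ref{app:noise}. \qed
\end{proof}

The square is necessarily lost here.
For $X=\{z\}$ and $\lambda\le1$, all three variances are of order $\lambda$.

\subsection{Convex Losses and the Laplace Approximation}
\label{sec:convex}

Let the network have $o$ outputs, so that its kernels are $KI_o$ and $\Theta I_o$.
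Let each $\ell_i:\R^o\to\R$ be convex and $C^2$; softmax cross-entropy is an example.
For $\lambda>0$, let $f$ be the linearized network that minimizes
\begin{equation}
\label{eq:reg}
\sum_i\ell_i(f(x_i))+\frac\lambda2\|\theta-\theta_0\|^2 .
\end{equation}
Put $H_i=\lambda^{-1}\nabla^2\ell_i(f(x_i))$ and $H=\mathrm{diag}(H_1,\dots,H_N)$.
Reading kernel matrices as block matrices, define
\begin{equation}
\label{eq:laplace}
\Sigma_k(z)=k(1)I_o-k_{zX}(I+Hk_{XX})^{-1}Hk_{Xz}.
\end{equation}
Then $\Sigma_\Theta(z)$ is $\lambda$ times the predictive covariance of the linearized Laplace approximation with prior precision $\lambda$~\cite{dax}.
It is computed from one trained network and the training set, and it depends on the initialization through $H$.

\begin{theorem}
\label{thm:convex}
Under A1--A2, the minimizer of Eq.~\ref{eq:reg} satisfies
\[
c\,\Tr\big[(\E\,\Sigma_\Theta(z))^3\big]\;\le\;\Tr\Var[f(z)]\;\le\;C\,\E\Tr\big[\Sigma_\Theta(z)^2\big].
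\]
Expectation and covariance are over the initialization.
The constants do not depend on $o$, $\lambda$ or the losses.
\end{theorem}

\begin{proof}
We bound the derivative of $f(z)$ with respect to $f_0$ and apply Gaussian variance inequalities.
See Sec.~\ref{app:convex}. \qed
\end{proof}

\subsection{Early Stopping}

\begin{proposition}
\label{prop:time}
Assume A1--A2 and the squared loss.
Apply the weight noise at time $0$, and put $U_T(z)=\epsilon^{-2}\E|\hat f_T(z)-f_T(z)|^2$.
Then for every $T\ge0$,
\[
c\,U_T(z)^3\le\Var[f_T(z)]\le U_T(z).
\]
\end{proposition}

\begin{proof}
See Sec.~\ref{app:convex}. \qed
\end{proof}

\section{Sharpness on Synthetic Datasets}
\label{sec:sharp}

Three training points on a circle exhaust the region allowed by Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:sharp}
Assume A1 and A3.
Let $0<a\le1$ and $a^3\le b_1\le b_2\le a^2$.
On a great circle, place the test point at angle $a$ and the training points at angles $-2b_1/a^2$, $0$ and $2b_2/a^2$.
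Then
\[
\Vp(z)\asymp a,\qquad\Vb(z)\asymp b_1,\qquad\Ve(z)\asymp b_2 .
\]
\end{theorem}

\begin{proof}
See Sec.~\ref{app:sharp}. \qed
\end{proof}

Thus none of the exponents $3$, $2$ and $2/3$ can be improved.
The example also shows where the gaps come from.
Weight perturbation responds only to the nearest training point.
The posterior learns the local slope from a second point on either side.
The ensemble gains, beyond a constant factor, only from a point on the opposite side of $z$.

\section{Conclusion}

For infinitely wide ReLU networks that interpolate unit-norm data, the perturbation, ensemble and Bayesian variances control each other polynomially, and the square--cube law describes their joint range up to constants.
This supports perturb-then-train as a way to tell small uncertainty from large.
It also shows that no fixed recalibration turns it into the ensemble variance, since one value of $\Vp$ is compatible with the whole range from $\Vp^3$ to $\Vp^2$.

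The analysis has limits.
It does not cover finite width, feature learning or convolutional layers, and we have not tracked how the constants grow with depth.
It compares notions of uncertainty and does not provide an estimator that works without the training inputs.

\appendix

\section{Proofs}
\label{app}

\subsection{Basic notations}

All measures are signed and finitely supported.
Let $k(t)=\sum_{n\ge0}k[n]t^n$ have absolutely summable coefficients.
Put $(k\mu)(x)=\int k(x\cdot y)\,d\mu(y)$, $M_n(\mu)=\int x^{\otimes n}d\mu$, and
\[
\langle\mu,\nu\rangle_k=\int k\mu\;d\nu=\sum_nk[n]\,\langle M_n(\mu),M_n(\nu)\rangle .
\]
Tensors carry the Euclidean (Hilbert--Schmidt) norm.
For $\R^o$-valued measures we sum these forms over the coordinates.
By Cauchy--Schwarz,
\begin{equation}
\label{eq:dom}
|k[n]|\le A\,k'[n]\ \text{ for all }n
\quad\Longrightarrow\quad
|\langle\mu,\nu\rangle_k|\le A\,\|\mu\|_{k'}\|\nu\|_{k'} .
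\end{equation}
This comparison does not involve the dimension.
If all $k[n]>0$, then $\|\cdot\|_k$ is a norm, since polynomials interpolate any values on a finite set.
In particular $k_{XX}$ is positive definite.

Define $p_n$ for $n\ge1$ and $q_n$ for $n\ge2$ by
\[
p_n=\frac{(2n-3)!!}{2^nn!},\qquad q_n=\frac{(2n-5)!!}{2^nn!}=\frac{p_n}{2n-3},\qquad(-1)!!=1 .
\]
The binomial series gives
\begin{equation}
\label{eq:binom}
p(t):=1-\sqrt{1-t}=\sum_{n\ge1}p_nt^n,
\qquad
(1-t)^{3/2}=1-\tfrac32t+3\sum_{n\ge2}q_nt^n,
\end{equation}
and Stirling's formula gives $p_n=\frac{1}{2\sqrt\pi}n^{-3/2}+O(n^{-5/2})$.

\subsection{The kernels}

Call $k$ \emph{admissible} if all $k[n]>0$ and $k[n]=\beta n^{-3/2}+O(n^{-5/2})$ for some $\beta>0$.
We call $\beta$ its leading constant.

\begin{lemma}
\label{lem:kernel}
Under A1, $\Theta$ is admissible, $K[n]\asymp(n+1)^{-5/2}$, and $K[n]\le\Theta[n]$.
\end{lemma}

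\begin{proof}
We use the following case of the transfer theorem~\cite[Thm.~VI.3]{fs}.
Let $F$ be analytic in the unit disc and continue analytically across each point of the unit circle other than $1$.
Suppose that near $t=1$ it equals a convergent series $\sum_jF_js^j$ in $s=\sqrt{1-t}$.
Then
\begin{equation}
\label{eq:transfer}
F[n]=-F_1p_n+3F_3q_n+O(n^{-3}).
\end{equation}

We have $\kappa_0=\frac12+\frac1\pi\arcsin$, $\kappa_1'=\kappa_0$ and $\kappa_1(0)=1/\pi$.
So both functions have nonnegative Taylor coefficients, infinitely many of them positive.
Since $\rho_0[0],\rho_0[1]>0$, induction in Eq.~\ref{eq:rec} gives $0<K_l[n]\le\Theta_l[n]$ for all $l\ge1$ and all $n$.
The coefficients of $\rho_l$ sum to $1$ and the first two are positive, so $|\rho_l(t)|<1$ for $|t|\le1$, $t\ne1$.
By induction, $K_l$ and $\Theta_l$ continue across each such point.

Near $\rho=1$ put $\varsigma=\sqrt{1-\rho}$.
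From $\arccos\rho=2\arcsin(\varsigma/\sqrt2)$ we obtain convergent series
\[
\kappa_0=1-\tfrac{\sqrt2}{\pi}\varsigma+O(\varsigma^3),
\qquad
1-\kappa_1=\varsigma^2-\tfrac{2\sqrt2}{3\pi}\varsigma^3+O(\varsigma^5).
\]
We claim that $1-\rho_l=s^2g_l(s)$, with $g_l$ analytic at $0$ and $g_l(0)>0$.
For $l=0$ the function $g_0$ is a positive constant.
Next, $1-\rho_{l+1}=\chi_l(1-\kappa_1(\rho_l))$ for a constant $\chi_l>0$.
Substituting $\varsigma=s\sqrt{g_l(s)}$ gives
\[
g_{l+1}(s)=\chi_l\Big(g_l(s)-\tfrac{2\sqrt2}{3\pi}\,s\,g_l(s)^{3/2}+O(s^3)\Big).
\]
This proves the claim and shows that $g_l'(0)<0$ for $l\ge1$.
Thus $K$ has $F_1=0$ and $F_3>0$.

By the same substitution, $\Theta_l$ is a convergent series in $s$.
Its linear coefficient $\vartheta_l$ satisfies $\vartheta_0=0$ and
\[
\vartheta_{l+1}=\tfrac{\sigma_w^2}{2}\Big(\vartheta_l-\tfrac{\sqrt2}{\pi}\sqrt{g_l(0)}\,\Theta_l(1)\Big)<0 .
\]
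Thus $\Theta$ has $F_1<0$.
Eq.~\ref{eq:transfer} completes the proof. \qed
\end{proof}

We compare $\Theta$ and $K$ with two explicit kernels on the sphere:
\[
k_1(x\cdot y)=2-\|x-y\|,\qquad k_3(x\cdot y)=\|x-y\|^3+6\,x\cdot y .
\]
Since $\|x-y\|=\sqrt{2(1-t)}$, Eq.~\ref{eq:binom} shows that $k_1$ is admissible and that $k_3[n]\asymp(n+1)^{-5/2}$.
Note here that $k_3[1]=6-3\sqrt2>0$.
By Lemma~\ref{lem:kernel} and Eq.~\ref{eq:dom},
\begin{equation}
\label{eq:equiv}
\|\mu\|_\Theta\asymp\|\mu\|_{k_1},\quad\|\mu\|_K\asymp\|\mu\|_{k_3},
\quad V_\Theta\asymp V_{k_1},\quad V_K\asymp V_{k_3}.
\end{equation}

\subsection{Proof of the cubic bound in Theorem~\ref{thm:main}}
\label{app:cube}

\begin{lemma}[Squaring]
\label{lem:tree}
Let $\mu$ be a measure on the closed unit ball of a Euclidean space, and let $u(x)=\int p(x\cdot a)\,d\mu(a)$.
There are tensors $F_n$ such that $u(x)^2=\sum_{n\ge2}\langle F_n,x^{\otimes n}\rangle$ on the closed ball and, for $0<s<1$,
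\begin{equation}
\label{eq:tree}
\sum_{n\ge2}\frac{s^n\|F_n\|^2}{q_n}\;\le\;4\iint\frac{u(sb)\,u(sb')}{\sqrt{1-s\,b\cdot b'}}\,d\mu(b)\,d\mu(b').
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal T_n$ be the set of unrooted trees with leaves labelled $1,\dots,n$ in which every other vertex has degree three.
Then $|\mathcal T_n|=(2n-5)!!=2^nn!\,q_n$.
The number of rooted binary trees with $j\ge1$ labelled leaves is $(2j-3)!!=2^jj!\,p_j$~\cite{semple}.
Hence, if a rooted tree with $j$ leaves has weight $(t/2)^j$, the exponential generating function of rooted trees is $p(t)$.

\emph{Step 1: the tensors.}
An edge $e$ of a tree $\mathsf T\in\mathcal T_n$ splits the labels into a set $A$ and its complement.
Define
\[
\tau_e=\iint v_1\otimes\dots\otimes v_n\;d\mu(a)\,d\mu(b),
\qquad
v_i=\begin{cases}a,&i\in A,\\ b,&i\notin A.\end{cases}
\]
This does not depend on which side is called $A$.
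Put
\[
S_{\mathsf T}=\sum_{e\in\mathsf T}\tau_e,
\qquad
F_n=\frac{2}{2^nn!}\sum_{\mathsf T\in\mathcal T_n}S_{\mathsf T}.
\]
Cutting $e$ is a bijection from pairs $(\mathsf T,e)$ to unordered pairs of rooted trees whose label sets partition $\{1,\dots,n\}$.
With $m_j(x)=\int(x\cdot a)^jd\mu(a)$, it follows that
\begin{align*}
\langle F_n,x^{\otimes n}\rangle
&=\frac1{2^nn!}\sum_{j=1}^{n-1}\binom nj(2j-3)!!\,(2n-2j-3)!!\;m_j(x)m_{n-j}(x)\\
&=\sum_{j=1}^{n-1}p_jm_j(x)\;p_{n-j}m_{n-j}(x).
\end{align*}
The series $u=\sum_jp_jm_j$ converges absolutely on the closed ball, so these terms sum to $u(x)^2$.

\emph{Step 2: reduction to two marked edges.}
Cauchy--Schwarz over $\mathcal T_n$ gives $\|F_n\|^2/q_n\le\frac4{2^nn!}\sum_{\mathsf T}\|S_{\mathsf T}\|^2$.
So the left side of Eq.~\ref{eq:tree} is at most $4Z$, where
\[
Z=\sum_{n\ge2}\frac{s^n}{2^nn!}\sum_{\mathsf T\in\mathcal T_n}\;\sum_{e,e'\in\mathsf T}\langle\tau_e,\tau_{e'}\rangle .
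\]

\emph{Step 3: evaluation of $Z$.}
Let $e\ne e'$.
The path that begins with $e$ and ends with $e'$ has $j\ge1$ interior vertices.
Let $\mathsf T_0$ be the rooted tree beyond $e$ and $\mathsf T_{j+1}$ the one beyond $e'$.
Let $\mathsf T_1,\dots,\mathsf T_j$ be the rooted trees attached to the interior vertices, in order.
This is a bijection from triples $(\mathsf T,e,e')$ with $e\ne e'$ to sequences of at least three rooted trees whose label sets partition $\{1,\dots,n\}$.

In $\tau_e$, assign $a$ to the leaves of $\mathsf T_0$ and $b$ to the others.
In $\tau_{e'}$, assign $a'$ to the leaves of $\mathsf T_{j+1}$ and $b'$ to the others.
If $\mathsf T_i$ has $n_i$ leaves, then
\[
\langle\tau_e,\tau_{e'}\rangle=\int(a\cdot b')^{n_0}\,(b\cdot b')^{n_1+\dots+n_j}\,(b\cdot a')^{n_{j+1}}\;d\mu^{\otimes4}(a,b,a',b').
\]
By the product rule for exponential generating functions, the triples with a given $j$ contribute to $Z$ the amount
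\begin{multline*}
\int p(s\,a\cdot b')\,p(s\,b\cdot b')^j\,p(s\,b\cdot a')\,d\mu^{\otimes4}\\
=\iint u(sb)\,u(sb')\,p(s\,b\cdot b')^j\,d\mu(b)\,d\mu(b').
\end{multline*}
The terms $e=e'$ contribute one half of this expression at $j=0$, because the two rooted trees are then unordered.
All series converge absolutely, since $p(s)<1$.
Using $\sum_{j\ge0}p(t)^j=(1-t)^{-1/2}$, we obtain
\[
Z=\iint\frac{u(sb)\,u(sb')}{\sqrt{1-s\,b\cdot b'}}\,d\mu(b)\,d\mu(b')-\frac12\Big(\int u(sb)\,d\mu(b)\Big)^2 .
\]
Dropping the last term proves Eq.~\ref{eq:tree}. \qed
\end{proof}

\begin{lemma}
\label{lem:cube}
For every finite subset $X$ of the sphere, possibly empty, and every $z$ on the sphere, $V_{k_3}(z)\ge\frac19V_{k_1}(z)^3$.
\end{lemma}

\begin{proof}
Lift each point $x$ to the unit vector $\tilde x=(1,x)/\sqrt2\in\R^{d+1}$.
Then $1-\tilde x\cdot\tilde y=\|x-y\|^2/4$, and Eq.~\ref{eq:binom} gives
\begin{equation}
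\label{eq:lift}
k_1(x\cdot y)=2p(\tilde x\cdot\tilde y),
\qquad
k_3(x\cdot y)=2+24\sum_{n\ge2}q_n(\tilde x\cdot\tilde y)^n .
\end{equation}
Let $\phi(a)=(\sqrt{p_n}\,a^{\otimes n})_{n\ge1}$ be the feature map of $p$ on the closed unit ball.
Let $Q$ project onto the orthogonal complement of $\{\phi(\tilde x):x\in X\}$.
Then $h:=\|Q\phi(\tilde z)\|^2=V_{k_1}(z)/2\le1$, and we may assume $h>0$.

Move the test point into the open ball by setting $\varepsilon=h/3$ and $\zeta=(1-\varepsilon^2)\tilde z$.
We have
\[
\|\phi(\tilde z)-\phi(\zeta)\|^2=\sum_np_n\big(1-(1-\varepsilon^2)^n\big)^2\le1-p(1-\varepsilon^2)=\varepsilon .
\]
In particular $Q\phi(\zeta)\ne0$.
Define $u(a)=\langle Q\phi(\zeta),\phi(a)\rangle$.
This function has the form required by Lemma~\ref{lem:tree}, with $\mu$ equal to $\delta_\zeta$ plus a measure on $\tilde X=\{\tilde x:x\in X\}$.
It vanishes on $\tilde X$, and $u(\zeta)=\|Q\phi(\zeta)\|^2$.
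By Pythagoras,
\begin{equation}
\label{eq:angle}
\frac{u(\tilde z)^2}{u(\zeta)}=h-\dist\big(Q\phi(\tilde z),\;\R\,Q\phi(\zeta)\big)^2\ge h-\varepsilon .
\end{equation}

Now let $s\uparrow1$ in Eq.~\ref{eq:tree}, with $\mu$ fixed.
Since $|p(st)-p(t)|\le\sqrt{1-s}$ for $|t|\le1$, we have $u(sb)=O(\sqrt{1-s})$ for $b\in\tilde X$.
If $b,b'\in\tilde X$, the denominator is at least $\sqrt{1-s}$, so the term tends to zero.
If exactly one of them is $\zeta$, the denominator is at least $\varepsilon$, so the term again tends to zero.
Only $b=b'=\zeta$ remains, and monotone convergence gives
\[
\sum_{n\ge2}\frac{\|F_n\|^2}{q_n}\le\frac{4u(\zeta)^2}{\sqrt{1-\|\zeta\|^2}}\le\frac{4u(\zeta)^2}{\varepsilon}.
\]

Take any $w$.
Because $u$ vanishes on $\tilde X$,
\[
u(\tilde z)^2=\int u(\tilde x)^2d\mu_w(x)=\sum_{n\ge2}\Big\langle F_n,\int\tilde x^{\otimes n}d\mu_w(x)\Big\rangle .
\]
Cauchy--Schwarz and Eq.~\ref{eq:lift} yield
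$u(\tilde z)^4\le\frac{4u(\zeta)^2}{\varepsilon}\cdot\frac1{24}\|\mu_w\|_{k_3}^2$.
Together with Eq.~\ref{eq:angle},
\[
\|\mu_w\|_{k_3}^2\ge6\varepsilon(h-\varepsilon)^2=\tfrac89h^3=\tfrac19V_{k_1}(z)^3 .
\]
Minimizing over $w$ finishes the proof. \qed
\end{proof}

Lemma~\ref{lem:cube} and Eq.~\ref{eq:equiv} give
\begin{equation}
\label{eq:cube}
V_K(z)\ge c\,V_\Theta(z)^3,
\end{equation}
which is the first inequality of Theorem~\ref{thm:main}.

\subsection{Proof of the quadratic bound in Theorem~\ref{thm:main}}
\label{app:square}

\begin{lemma}
\label{lem:weighted}
Let $\mu$ be a scalar measure on the sphere, $u=k_1\mu$ and $r(x)=\|x-z\|$.
Then
\[
\|\mu\|_{k_3}^2\le43\,u(z)^2+\int(86r-2r^2)\,u\,d\mu .
\]
\end{lemma}

\begin{proof}
Put $m=\int d\mu$ and $\bar x=\int x\,d\mu$.
The definition of $k_1$ and the identity $\|x-y\|^2=2-2x\cdot y$ give
\begin{align*}
\int\|x-y\|\,d\mu(y)&=2m-u(x), & \int r\,d\mu&=2m-u(z),\\
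\iint\|x-y\|^2d\mu\,d\mu&=2m^2-2\|\bar x\|^2, & \int r^2d\mu&=2(m-\bar x\cdot z).
\end{align*}
Let $\Phi(x)=(\sqrt{k_1[n]}\,x^{\otimes n})_{n\ge0}$ and $\Psi(x)=\Phi(x)-\Phi(z)$.
Then $\|\Phi(z)\|^2=2$, $\langle\Phi(z),\Psi(x)\rangle=-r(x)$, and
\[
\langle\Psi(x),\Psi(y)\rangle=r(x)+r(y)-\|x-y\| .
\]
Put $W=\int\Psi\otimes\Psi\,d\mu$.
Squaring the last identity and integrating in both variables,
\begin{align*}
\|W\|^2&=2m\!\int\! r^2d\mu+2\Big(\int\! r\,d\mu\Big)^2-4\!\int\! r\,(2m-u)\,d\mu+2m^2-2\|\bar x\|^2\\
&=2u(z)^2+4\int ru\,d\mu-2\|\bar x+mz\|^2 .
\end{align*}
Therefore
\begin{equation}
\label{eq:E}
E:=u(z)^2+2\int ru\,d\mu=\tfrac12\|W\|^2+\|\bar x+mz\|^2 .
\end{equation}

We first bound the moments of order at most one.
We have
\[
|m-\bar x\cdot z|=\tfrac12\Big|\int r^2d\mu\Big|=\tfrac12\big|\langle\Phi(z)\otimes\Phi(z),W\rangle\big|\le\|W\|\le\sqrt{2E}.
\]
By Eq.~\ref{eq:E}, the component of $\bar x$ orthogonal to $z$ has squared norm at most $E$.
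Hence $\|\bar x-mz\|^2\le3E$, and the parallelogram law gives $m^2+\|\bar x\|^2\le2E$.

Next put $\xi(x)=x-z$ and $Y=\int\xi\otimes\Phi\,d\mu$.
Since $k_1[1]=2^{-1/2}$, the block $n=1$ of $\Psi$ equals $2^{-1/4}\xi$.
Writing $\Phi=\Psi+\Phi(z)$, we get
\[
\|Y\|\le2^{1/4}\|W\|+\sqrt2\,\|\bar x-mz\|\le(2^{3/4}+\sqrt6)\sqrt E ,
\]
so $2\|Y\|^2\le35E$.

Finally,
\[
\|x-y\|^3=2\|x-y\|^2-\big(r(x)^2+r(y)^2-2\,\xi(x)\cdot\xi(y)\big)\,k_1(x\cdot y).
\]
Adding $6\,x\cdot y$ and integrating gives
\[
\|\mu\|_{k_3}^2=4m^2+2\|\bar x\|^2+2\|Y\|^2-2\int r^2u\,d\mu\le43E-2\int r^2u\,d\mu .
\]
Substituting the definition of $E$ proves the lemma. \qed
\end{proof}

We treat interpolation and Theorem~\ref{thm:convex} together.
Fix a unit vector $e\in\R^o$.
For an admissible kernel $k$, let
\[
\mu^k=e\,\delta_z-\sum_iw_i\delta_{x_i},\qquad u=k\mu^k,
\]
where the vectors $w_i\in\R^o$ are determined by one of two rules.
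\begin{itemize}
\item \emph{Hard rule:} $u(x_i)=0$ for all $i$.
For $o=1$ and $e=1$ this gives the minimizer in Eq.~\ref{eq:Vk}, and $u(z)=V_k(z)$.
\item \emph{Soft rule:} $w_i=H_iu(x_i)$, for given positive semidefinite matrices $H_i$.
Then $w=(I+Hk_{XX})^{-1}Hk_{Xz}e$ and $u(z)=\Sigma_k(z)e$.
The inverse exists because $Hk_{XX}$ has nonnegative eigenvalues.
\end{itemize}

\begin{lemma}
\label{lem:change}
Let $k,k'$ be admissible with the same leading constant, and apply the same rule to both.
Then $\|\mu^{k'}\|_K\le A\|\mu^k\|_K$, where $A$ depends only on $k$, $k'$ and $K$.
\end{lemma}

\begin{proof}
Put $R=k'-k$ and $\alpha=\mu^{k'}-\mu^k=-\sum_i(w_i'-w_i)\delta_{x_i}$.
By Lemma~\ref{lem:kernel} there is $A_0$ with $|R[n]|\le A_0K[n]$ and $K[n]\le A_0k'[n]$ for all $n$.
Under either rule,
\[
\int(u'-u)\cdot d\alpha=-\sum_i(w_i'-w_i)\cdot\big(u'(x_i)-u(x_i)\big)\le0 .
\]
Since $u'-u=k'\alpha+R\mu^k$, this says $\|\alpha\|_{k'}^2\le-\langle\alpha,\mu^k\rangle_R$.
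By Eq.~\ref{eq:dom},
\[
\|\alpha\|_K^2\le A_0\|\alpha\|_{k'}^2\le A_0^2\,\|\alpha\|_K\|\mu^k\|_K .
\]
The triangle inequality gives the claim with $A=1+A_0^2$. \qed
\end{proof}

Choose $\gamma>0$ so that $k=\gamma k_1$ has the same leading constant as $\Theta$.
Apply Lemma~\ref{lem:weighted} to each coordinate of $\mu^k$ and sum.
The weight $86r-2r^2$ is nonnegative on the sphere and vanishes at $z$, and $w_i\cdot u(x_i)\ge0$ under either rule.
So the summed integral term is nonpositive, and $\|\mu^k\|_{k_3}^2\le43\gamma^{-2}\|u(z)\|^2$.
Eq.~\ref{eq:equiv} and Lemma~\ref{lem:change} now give
\begin{equation}
\label{eq:square}
\|\mu^\Theta\|_K^2\le C\,\|(k\mu^k)(z)\|^2,\qquad k=\gamma k_1 .
\end{equation}
Under the hard rule with $o=1$, the right side is $C\,V_{\gamma k_1}(z)^2\le C\,V_\Theta(z)^2$.
This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Proof of Corollary~\ref{cor:dist}}
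\label{app:dist}

By Eq.~\ref{eq:flow}, $f_T(z)-f_0(z)$ is a function of $f_0(X)$.
Conditioning on $f_0(X)$ and using Eq.~\ref{eq:cube}, we get $\Var[f_T(z)]\ge V_K(z)\ge cV_\Theta(z)^3$.

It remains to bound $V_\Theta\asymp V_{k_1}$.
For $x\in X$ we have $V_{k_1}(z)\le\|\delta_z-\delta_x\|_{k_1}^2=2\|z-x\|$.
With Theorem~\ref{thm:main}, this gives the upper bound.

For the lower bound let $z\notin X$.
We invert about $z$ and project on a random line; the projection step is the one used for distance energies in~\cite[Prop.~2.9]{cgp}.
Given $w$, add the point $x_0=0$ with weight $w_0=1-\sum_{i\ge1}w_i$.
Put $r_i=\|x_i-z\|$ and $x_i^*=(x_i-z)/r_i^2$, so that $\|x_i^*-x_j^*\|=\|x_i-x_j\|/(r_ir_j)$.
Direct expansion gives
\begin{align*}
\|\mu_w\|_{k_1}^2&=\sum_{i,j=0}^Nw_iw_j\big(r_i+r_j-\|x_i-x_j\|\big)\\
&=\sum_{i,j=0}^Nw_ir_i\,w_jr_j\big(\|x_i^*\|+\|x_j^*\|-\|x_i^*-x_j^*\|\big).
\end{align*}
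Let $g\sim\mathcal N(0,I_d)$ and $\omega=\sqrt{2/\pi}$, so that $\E|g\cdot v|=\omega\|v\|$.
Let $J_i\subset\R$ be the interval with endpoints $0$ and $g\cdot x_i^*$, and let $G=\sum_iw_ir_i\mathbf 1_{J_i}$.
Since $2|J_i\cap J_j|=|g\cdot x_i^*|+|g\cdot x_j^*|-|g\cdot(x_i^*-x_j^*)|$,
\[
2\,\E\int_\R G^2=\omega\|\mu_w\|_{k_1}^2,\qquad\E\int_\R G=\omega\sum_{i=0}^Nw_i=\omega .
\]
The support of $G$ has length at most $2\max_i|g\cdot x_i^*|$.
Cauchy--Schwarz therefore gives $\|\mu_w\|_{k_1}^2\ge\omega/\E\max_i|g\cdot x_i^*|$.
Finally $\|x_i^*\|\le2/\dist(z,X)$ for all $i$, so
\[
\E\max_i|g\cdot x_i^*|\le\frac{2\min\{d,\,2\log(2N+2)\}^{1/2}}{\dist(z,X)} .
\]
This proves the corollary. \qed

\subsection{Proof of Theorem~\ref{thm:noise}}
\label{app:noise}

We have $V_k^\lambda(z)=\min_w\{\|\mu_w\|_k^2+\lambda\|w\|^2\}$.
Also $\Ve^\lambda(z)=\|\mu_w\|_K^2+\lambda\|w\|^2$ at the minimizer $w$ for $k=\Theta$.
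With $K[n]\le\Theta[n]$, this gives the last two inequalities.

For the first, let $V_k(z\mid S)$ be the noiseless variance for the training set $S\subseteq X$.
Expansion in principal minors gives
\begin{align*}
\det(k_{XX}+\lambda I)&=\sum_S\lambda^{N-|S|}\det k_{SS},\\
\det\begin{pmatrix}k_{XX}+\lambda I&k_{Xz}\\k_{zX}&k(1)\end{pmatrix}&=\sum_S\lambda^{N-|S|}\det k_{SS}\;V_k(z\mid S).
\end{align*}
Dividing, we obtain a known identity (cf.~\cite{dkm}):
\[
V_k^\lambda(z)=\E_{S\sim P_k}V_k(z\mid S),\qquad P_k(S)\propto\det(k_{SS}/\lambda).
\]
The law $P_k$ is determinantal.
That is, $P_k(A\subseteq S)=\det(Q_k)_{AA}$ for every $A\subseteq X$, where $Q_k=I-\lambda(k_{XX}+\lambda I)^{-1}$.

We use the following theorem of Borcea, Br\"and\'en and Liggett~\cite{bbl}; see also~\cite{lyons}.
If $0\preceq Q\preceq Q'\preceq I$, then the determinantal law with kernel $Q$ is stochastically dominated by the one with kernel $Q'$.
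Here $K_{XX}\preceq\Theta_{XX}$, so $Q_K\preceq Q_\Theta$.
Moreover $V_\Theta(z\mid S)$ decreases as $S$ grows.
Eq.~\ref{eq:cube}, Jensen's inequality and domination give
\begin{align*}
V_K^\lambda(z)&\ge c\,\E_{P_K}\big[V_\Theta(z\mid S)^3\big]\ge c\,\big(\E_{P_K}V_\Theta(z\mid S)\big)^3\\
&\ge c\,\big(\E_{P_\Theta}V_\Theta(z\mid S)\big)^3=c\,V_\Theta^\lambda(z)^3 .
\end{align*}
This proves the theorem. \qed

\subsection{Proofs of Theorem~\ref{thm:convex} and Proposition~\ref{prop:time}}
\label{app:convex}

\begin{lemma}
\label{lem:interp}
Let $\mu$ be an $\R^o$-valued measure on the sphere and $e\in\R^o$ a unit vector.
If $v:=e\cdot(\Theta\mu)(z)\ge\|\mu\|_\Theta^2$, then $\|\mu\|_K^2\ge cv^3$.
\end{lemma}

\begin{proof}
Assume $v>0$.
From $v\le\sqrt{\Theta(1)}\,\|\mu\|_\Theta$ we get $v\le\Theta(1)$.
For every integer $J\ge1$, Cauchy--Schwarz and Lemma~\ref{lem:kernel} give
\begin{align*}
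v\le\sum_n\Theta[n]\,\|M_n(\mu)\|
&\le\|\mu\|_K\Big(\sum_{n\le J}\frac{\Theta[n]^2}{K[n]}\Big)^{1/2}+\|\mu\|_\Theta\Big(\sum_{n>J}\Theta[n]\Big)^{1/2}\\
&\le C_0J^{1/4}\|\mu\|_K+C_0J^{-1/4}\sqrt v ,
\end{align*}
where $C_0$ depends only on the kernels.
Take $J=\lceil(2C_0)^4/v^2\rceil\le C/v^2$.
The last term is then at most $v/2$, so $\|\mu\|_K\ge cv^{3/2}$. \qed
\end{proof}

\subsubsection{Theorem~\ref{thm:convex}}
The objective in Eq.~\ref{eq:reg} is strongly convex.
Its unique minimizer is characterized by
\[
f(x)=f_0(x)-\lambda^{-1}\sum_i\Theta(x\cdot x_i)\,\nabla\ell_i(f(x_i)).
\]
Thus $f(X)\mapsto f_0(X)$ is a $C^1$ bijection with invertible Jacobian $I+\Theta_{XX}H$, and its inverse is $C^1$.
Differentiating shows that a variation $\Delta f$ of $f_0$ changes $e\cdot f(z)$, to first order, by $\int\Delta f\cdot d\mu^\Theta$.
Here $\mu^\Theta$ follows the soft rule with the matrices $H_i$ of Sec.~\ref{sec:convex}.

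For any admissible $k$, solving the quadratic minimization shows that
\begin{equation}
\label{eq:softmin}
e^\top\Sigma_k(z)e=\min_{a_i\in\R^o}\Big\{\Big\|e\,\delta_z-\sum_iH_i^{1/2}a_i\,\delta_{x_i}\Big\|_k^2+\sum_i\|a_i\|^2\Big\},
\end{equation}
and that the minimizing measure is $\mu^k$.
Hence
\[
\|\mu^\Theta\|_K^2\le\|\mu^\Theta\|_\Theta^2\le e^\top\Sigma_\Theta(z)e\le\Theta(1).
\]

Write the values of $f_0$ on $X\cup\{z\}$ as a linear image of a standard Gaussian vector $g$.
Then $e\cdot f(z)=\psi(g)$, where $\psi$ is $C^1$ and $\|\nabla\psi\|=\|\mu^\Theta\|_K$ is bounded.
Such a function satisfies $\|\E\nabla\psi\|^2\le\Var\,\psi\le\E\|\nabla\psi\|^2$.
The upper bound is the Gaussian Poincar\'e inequality.
The lower one follows from $\E[g\psi]=\E\nabla\psi$ and Bessel's inequality (cf.~\cite{cac}).
So
\begin{equation}
\label{eq:poincare}
\|\E\mu^\Theta\|_K^2\le\Var[e\cdot f(z)]\le\E\|\mu^\Theta\|_K^2 .
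\end{equation}

For the upper bound, apply Eq.~\ref{eq:square} and sum over an orthonormal basis of vectors $e$.
This gives $\Tr\Var[f(z)]\le C\,\E\Tr[\Sigma_{\gamma k_1}(z)^2]$.
By Eqs.~\ref{eq:equiv} and~\ref{eq:softmin}, $0\preceq\Sigma_{\gamma k_1}(z)\preceq C\,\Sigma_\Theta(z)$.
Monotonicity of eigenvalues then yields $\Tr[\Sigma_{\gamma k_1}(z)^2]\le C\Tr[\Sigma_\Theta(z)^2]$.

For the lower bound, put $\bar\mu=\E\mu^\Theta$ and $v=e^\top\E[\Sigma_\Theta(z)]e$.
Then $e\cdot(\Theta\bar\mu)(z)=v$, and $\|\bar\mu\|_\Theta^2\le v$ by Jensen's inequality.
Lemma~\ref{lem:interp} and Eq.~\ref{eq:poincare} give $\Var[e\cdot f(z)]\ge cv^3$.
Sum over an orthonormal eigenbasis of $\E\,\Sigma_\Theta(z)$. \qed

\subsubsection{Proposition~\ref{prop:time}}
Take $\ell_i(f)=\frac12(f-y_i)^2$.
Then $f_T(z)$ equals a constant plus $\int f_0\,d\mu_T$, for a deterministic measure $\mu_T$ on $X\cup\{z\}$.
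So $U_T(z)=\|\mu_T\|_\Theta^2$ and $\Var[f_T(z)]=\|\mu_T\|_K^2\le U_T(z)$.

Let $\phi$ be a feature map of $\Theta$ and put $A=\frac\eta N\sum_i\phi(x_i)\otimes\phi(x_i)\succeq0$.
With zero labels, the flow sends $\langle\phi,\vartheta\rangle$ to $\langle\phi,\exp(-TA)\vartheta\rangle$ for every $\vartheta$.
Hence $\int\phi\,d\mu_T=\exp(-TA)\phi(z)$, and
\[
(\Theta\mu_T)(z)=\langle\phi(z),\exp(-TA)\phi(z)\rangle\ge\langle\phi(z),\exp(-2TA)\phi(z)\rangle=U_T(z).
\]
Lemma~\ref{lem:interp} gives $\|\mu_T\|_K^2\ge c\,U_T(z)^3$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

Identify the great circle with $\R/2\pi\mathbb Z$, with coordinate $\varphi$.
Put $R_j=2b_j/a^2$.
Then $2a\le R_1\le R_2\le2$, $X=\{-R_1,0,R_2\}$ and $z=a$.

The Fourier coefficients of $k_3(\cos\varphi)=|2\sin(\varphi/2)|^3+6\cos\varphi$ are
\[
\frac{96}{\pi(4j^2-1)(4j^2-9)}+3\cdot\mathbf 1_{\{|j|=1\}}\;\asymp\;(1+j^2)^{-2},\qquad j\in\mathbb Z .
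\]
By Eq.~\ref{eq:equiv}, every measure on the circle therefore satisfies
\begin{equation}
\label{eq:sob}
\|\mu\|_K\asymp\|(1-\partial_\varphi^2)^{-1}\mu\|_{L^2}\asymp\|\mu\|_{H^{-2}},
\end{equation}
where $H^{-2}$ is the dual of the Sobolev space $H^2$.

\subsubsection{Bayesian variance}
By Eq.~\ref{eq:sob} and Hilbert space duality,
\[
\Vb(z)\asymp\sup\{F(a)^2:\|F\|_{H^2}\le1,\ F|_X=0\}.
\]
For such an $F$, Rolle's theorem gives a zero of $F'$ in $(-R_1,0)$.
Hence $|F'|^2\le(R_1+a)\|F''\|_{L^2}^2\le2R_1$ on $[0,a]$, and $F(a)^2\le2a^2R_1$.
Conversely, the function $F(\varphi)=\varphi\,(1-\varphi^2/R_1^2)_+^2$ on $(-\pi,\pi]$ vanishes on $X$.
It has $\|F\|_{H^2}^2\le C/R_1$ and $F(a)\ge9a/16$.
So $\Vb(z)\asymp a^2R_1\asymp b_1$.

\subsubsection{Perturbation and ensemble variances}
The Green function of $1-\partial_\varphi^2$ on the circle is the kernel
\[
k(t)=\frac{\cosh(\pi-\arccos t)}{2\sinh\pi}=\frac{\cosh(\frac\pi2+\arcsin t)}{2\sinh\pi}.
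\]
The second form shows that all its Taylor coefficients are positive.
It is analytic at $t=-1$, since $\cosh$ is even and $(\pi-\arccos t)^2$ is analytic there, and it is analytic at the nonreal points of the unit circle.
Near $t=1$ it is a convergent series in $\sqrt{1-t}$ with negative linear coefficient.
By Eq.~\ref{eq:transfer}, $k$ is admissible, so $V_\Theta\asymp V_k$.
Rescaling a kernel does not change its measure under the hard rule.
Applying Lemma~\ref{lem:change} in both directions therefore gives $\|\mu^\Theta\|_K\asymp\|\mu^k\|_K$.

The function $u=k\mu^k$ solves $(1-\partial_\varphi^2)u=\mu^k$ and vanishes on $X$.
So it is zero outside $(0,R_2)$, and inside
\[
u(\varphi)=\frac{\sinh(\min\{\varphi,a\})\,\sinh(R_2-\max\{\varphi,a\})}{\sinh R_2}.
\]
We have $0\le u\le u(a)\asymp a$, and $u\ge ca$ on $[R_2/2,3R_2/4]$.
Thus $\Vp(z)\asymp u(a)\asymp a$.
By Eq.~\ref{eq:sob}, $\Ve(z)\asymp\|u\|_{L^2}^2\asymp a^2R_2\asymp b_2$. \qed

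\end{document}
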